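# The Asymptotic Minimax Error of Model Reuse under Independent Indicator Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately $N$ unlabeled instances from $L$ classes can be classified by a pool of $K$ models with noisy reusability indicators, in the protocol of Ding and Zhou (2020). The ideal indicators satisfy a weak learning condition with edge $\gamma$. Each indicator value is flipped independently, with an instance-dependent probability of at most $\sigma$. We determine the minimax error when $L$ is fixed, $\gamma\to0$, $\sigma/\gamma\to\lambda\ne1$, and the error rate of reusable models vanishes. If $0<\lambda<1$, $K\ge1/\gamma$ and $\ln K=o(\gamma N)$, then the minimax error with $o(N)$ rectification queries tends to
$$1-\frac{1-e^{-\lambda}}{L(1-e^{-\lambda/L})}<\frac1e .$$
If $\lambda>1$ and the pool is large enough relative to the query budget, it tends to $1-1/L$, the error of random guessing. The first limit is attained without queries by a one-pass polynomial-time algorithm that knows $\gamma$ and $\sigma$. Its analysis uses the recent proof of Feige's conjecture. We also show that the MoreBoost algorithm is strictly suboptimal in this regime for every $0<\lambda<1$.

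## 1. Introduction

Reusing trained models saves data and computation, provided that the user can tell where each model may be trusted. In the learnware paradigm (Zhou, 2016), this information is carried by a specification attached to the model. Ding and Zhou (2020) take the specification to be a *reusability indicator*, a binary function through which a model claims the instances it can classify. Providers build indicators from local data, so some claims are false. Two questions follow: (1) *how much indicator noise can be tolerated*; (2) *what is the smallest prediction error at a given noise level*.

Ding and Zhou give upper bounds. They assume that every distribution on the target instances has a $\gamma$ fraction of its mass covered by some ideal indicator. If the indicators selected by their MoreBoost algorithm have error at most $\sigma<\gamma$, they bound its excess error by $\sigma T$, where $T$ is of order $\ln N/(\gamma-\sigma)^2$. This is informative only for $\sigma$ below about $\gamma^2/\ln N$. For larger noise they rectify the indicators by querying the providers, using up to $KN$ queries. These results leave open what can be achieved with few queries when $\sigma$ is comparable to $\gamma$.

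We answer both questions for independent noise and small $\gamma$. Section 2 states the protocol and the main theorem: the optimal error follows an explicit curve that stays below $1/e$ until $\sigma$ reaches $\gamma$, and then jumps to the error of guessing. Section 3 gives the lower bounds. It also shows that MoreBoost, which ignores a model on the instances it does not claim, loses at least as much as if the noise were multiplied by $L/(L-1)$. Section 4 gives an algorithm that attains the curve. All proofs are in Appendix A.

We write $[n]=\{1,\dots,n\}$, $\langle\cdot,\cdot\rangle$ for the inner product, and $\mathbb I$ for the indicator of an event.

## 2. Model Reuse Protocol and Minimax Error

A *task* specifies the following for instances $i\in[N]$ and models $k\in[K]$:

- labels $y_i\in[L]$, where $L\ge2$;
- ideal indicator values $h^*_{ik}\in\{0,1\}$;
- noise rates $\sigma_{ik}\le\sigma$, where $0<\sigma<1$;
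- a joint distribution of the predictions $f_{ik}\in[L]$.

We keep the two assumptions of Ding and Zhou, with a non-strict inequality in the second.

**Assumption 1 (Reusability).** *If $h^*_{ik}=1$, then $\Pr(f_{ik}\ne y_i)\le\epsilon$.*

**Assumption 2 (Weak learning).** *For every distribution $D$ on $[N]$, some $k$ satisfies $\sum_iD(i)h^*_{ik}\ge\gamma$.*

The predictions may be arbitrarily correlated, and they are unrestricted where $h^*_{ik}=0$. By the minimax theorem, Assumption 2 holds exactly when some distribution $w^*$ on $[K]$ satisfies
$$\langle w^*,h^*_i\rangle\ge\gamma\quad\text{for all }i\in[N].\tag{1}$$

The observed value $h_{ik}$ is $h^*_{ik}$ flipped with probability $\sigma_{ik}$. Model $k$ *claims* instance $i$ if $h_{ik}=1$. Ding and Zhou do not specify the joint law of the flips. We take it to be as follows.

**Assumption 3 (Independent noise).** *The flips are mutually independent and independent of the predictions.*

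Let $\sigma_-\le\sigma$ be the largest noise rate on an entry with $h^*_{ik}=1$. The noise is *one-sided* if $\sigma_-=0$.

A learner knows the parameters $\gamma,\sigma,\epsilon$ and sees the tables $f$ and $h$. It may adaptively query at most $Q$ entries of $h^*$, and it then outputs labels $\hat y_i$. Its *error* is $\frac1N\sum_i\Pr(\hat y_i\ne y_i)$, where the probability includes the noise and the learner's randomness. The *minimax error* $R$ is the infimum over learners of the supremum of the error over tasks satisfying the assumptions. Throughout, put
$$s=-\ln(1-\sigma),\qquad E_L(\lambda)=1-\frac1L\sum_{j=0}^{L-1}e^{-j\lambda/L}=1-\frac{1-e^{-\lambda}}{L(1-e^{-\lambda/L})}.$$

**Theorem 1.** *Fix $L\ge2$ and $\lambda>0$. Under Assumptions 1–3, let $N\to\infty$, $\gamma\to0$ and $\sigma/\gamma\to\lambda$.*

*(a) If $\lambda<1$, $\epsilon\to0$, $K\ge1/\gamma$, $\ln K=o(\gamma N)$ and $Q=o(N)$, then $R\to E_L(\lambda)$.*

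*(b) If $\lambda>1$ and $(Q+1)\ln N=o(\gamma K)$, then $R\to1-1/L$.*

The size conditions of the two parts can hold together, for example when $N=K=\lceil\gamma^{-3}\rceil$ and $Q\le1/\gamma$. The function $E_L$ is strictly increasing and $\frac12$-Lipschitz. Comparing its sum with an integral gives
$$E_L(1)<1-\int_0^1e^{-x}\,dx=1/e .$$
So the limiting error is discontinuous at $\lambda=1$. For two classes it jumps from about $0.197$ to $1/2$. As $L$ grows, the two ends of the jump approach $1/e$ and $1$.

## 3. Limits of Model Reuse

All tasks in this section have one-sided noise, and their reusable models never err. The lower bounds therefore hold for every $\epsilon\ge0$.

### 3.1. Lower Bounds for All Learners

Below the threshold, the difficulty arises separately on each instance. We distribute the true claims exactly like noise conditioned on producing a claim. Every label that receives a claim is then equally likely to be correct.

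**Theorem 2.** *For every integer $n\ge1$ with $Ln\le\min\{K,1/\gamma\}$,*
$$R\ge E_L(sLn)-Q/N .$$

Above the threshold, a large group of useless models satisfies the weak learning condition through noise alone. The one useful group can then be hidden among such groups.

**Theorem 3.** *Let $\sigma>\gamma$, $N\ge2$ and $n=\lceil4\sigma\ln N/(\sigma-\gamma)^2\rceil$. For every positive multiple $m$ of $L$ with $mn\le K$,*
$$R\ge1-\frac1L-\frac Qm-\frac1N .$$

### 3.2. The Cost of Ignoring Models That Make No Claim

Call a learner *claim-only* if it makes no queries and $\hat y_i$ depends only on the table $h$, its own randomness, and the predictions on instance $i$ of the models that claim $i$. MoreBoost selects models using $h$ and then takes a plurality vote among the selected models that claim the instance. It is thus claim-only for every step size and number of iterations, with ties broken in a fixed order or at random.

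**Theorem 4.** *Fix $L\ge2$ and $0<\lambda<1$, and put $\lambda'=\lambda L/(L-1)$. Let $N\to\infty$, $\gamma\to0$, $\sigma/\gamma\to\lambda$ and $K\ge1/\gamma$.*

*(a) Every claim-only learner has worst-case error at least $E_L(\lambda')-o(1)$.*

*(b) If also $\lambda'>1$ and $\ln N=o(\gamma K)$, its worst-case error is at least $1-1/L-o(1)$.*

No change to the weight update of MoreBoost that uses only the indicators can therefore make it optimal. Table 1 shows the size of the gap.

*Table 1: Limiting worst-case error for two classes, under the conditions of Theorem 1.*

| $\lambda$ | $0.25$ | $0.6$ | $\uparrow1$ | $>1$ |
|---|---|---|---|---|
| Minimax error | 0.059 | 0.130 | 0.197 | 0.5 |
| Lower bound for claim-only learners | 0.111 | 0.5 | 0.5 | 0.5 |

## 4. Model Reuse by Screening Labels

Algorithm 1 attains the curve in Theorem 1(a). It has a parameter $\eta$ and uses the thresholds $\tau_j=(1-j\eta)\gamma$ for $j=1,\dots,4$.

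---

**Algorithm 1** ScreenVote

**Input:** tables $f,h$ and parameters $\gamma,\sigma,\eta$. Let $w_1$ be uniform on $[K]$. For $i=1,\dots,N$:

1. Round each $w_{ik}$ down to a multiple $v_k$ of $\eta\gamma/K$.
2. Compute the claimed weights $S_l=\sum_{k:f_{ik}=l}v_kh_{ik}$ and $S=\sum_lS_l$.
3. For independent Bernoulli$(\sigma)$ variables $B_k$, define $Z_l=\sum_{k:f_{ik}=l}v_kB_k$ and $Z=\sum_lZ_l$. From their distributions compute
$$q_l=\min\{q:\Pr(Z-Z_l\le q)\ge\eta\},\qquad p_l=\Pr(Z_l+q_l\ge\tau_4).$$
4. Form the candidate set $C=\{l:S_l+q_l\ge\tau_3\}$.
5. Draw $J\in[L]$ with probability proportional to $p_J$, or uniformly if all $p_l=0$. Let $\mathrm{scan}(C)$ be the first of $J+1,\dots,J+L\pmod L$ that lies in $C$, or $1$ if $C$ is empty.
6. If $S\le\gamma/\eta$, output $\hat y_i=\mathrm{scan}(C)$. Otherwise output $l$ with probability $S_l/S$.
7. If $\langle w_i,h_i\rangle<\tau_1$, set $w_{i+1,k}=w_{ik}(1+\eta h_{ik})/(1+\eta\langle w_i,h_i\rangle)$. Otherwise set $w_{i+1}=w_i$.

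---

Step 7 is a normalized Winnow update (Littlestone, 1988). It ensures that most instances receive claimed weight nearly $\gamma$ or more.

Part of this weight may come from many light models whose false claims add up to an almost constant amount. The true label can then have weight well below $\gamma$, and can even lose a plurality vote. The quantile $q_l$ corrects for this. It measures how much weight noise can reliably supply to the labels other than $l$. Computing it requires the predictions of models that make no claim, which is how the algorithm avoids Theorem 4.

Step 5 chooses among the candidates so that every label has the same guarantee of being selected when it is correct. The second case of Step 6 limits the effect of errors made by reusable models.

**Theorem 5.** *Let $0<\eta\le1/10$ and $s<(1-4\eta)\gamma$. Under Assumptions 1–3, ScreenVote makes no queries and has error at most*
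$$E_L(s/\gamma)+14\eta+\frac{2(\epsilon+\sigma_-)}{\eta^2}+\frac{2\ln K}{\gamma N\eta^3}.$$
*It uses $\mathrm{poly}(K,L,1/(\eta\gamma))$ arithmetic operations per instance.*

For one-sided noise, Theorems 2 and 5 also match without letting $\gamma$ tend to zero.

**Corollary 6.** *Fix $L,K,\gamma,\sigma$ such that $1/\gamma$ is a multiple of $L$, $K\ge1/\gamma$ and $\sigma<1-e^{-\gamma}$. Restrict to tasks with $\epsilon=0$ and one-sided noise. As $N\to\infty$ with $Q=o(N)$, the minimax error tends to*
$$1-\frac{1-(1-\sigma)^{1/\gamma}}{L\left(1-(1-\sigma)^{1/(L\gamma)}\right)} .$$

## 5. Related Work

The closest work is that of Ding and Zhou (2020), from which we take the protocol. Their bound for noisy MoreBoost is conditional on the realized errors of the selected indicators, whereas ours is derived from the flip probabilities under Assumption 3. They also aim to select few models, while we allow the whole pool to be used. Their rectification algorithm drives the excess error toward zero. Theorems 2 and 3 show that in our regime this requires many queries. Wu et al. (2020) study reuse with a different specification, based on kernel mean embeddings.

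Balsubramani and Freund (2015, 2016) solve a minimax game for transductive binary aggregation, including abstaining classifiers. Their learner is given an accuracy bound for each classifier. Ours knows only that some unknown mixture of ideal indicators covers the data. Label aggregation in the tradition of Dawid and Skene (1979) estimates a fixed confusion matrix for each predictor. Here both reliability and noise rates can vary adversarially between instances, as under Massart noise (Massart and Nédélec, 2006).

The upper bound borrows three tools. The first is Winnow and its standard relative entropy analysis. The second is fair contention resolution: the selection probability in Lemma 9 is that of Feige and Vondrák (2010), and we include a short proof for the cyclic rule. The third is the sharp small-deviation inequality conjectured by Feige (2006). It was proved by Fu et al. (2026) and by Nie and Wei (2026), both building on Vlassis and Thomas (2026). Ling (2026) then proved Samuels' more general conjecture. Connections between such inequalities and fractional covers appear in Alon et al. (2012) and Łuczak et al. (2017). Our contributions are the lower-bound constructions, the quantile screening with its analysis, and the resulting minimax formula.

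## 6. Conclusion

For independent indicator noise and a small edge, we determined the minimax error of model reuse on both sides of $\sigma=\gamma$, under the pool and query conditions of Theorem 1. Below this threshold the error follows an explicit curve that MoreBoost does not attain. Above it, large pools force guessing. The critical window $\sigma/\gamma\to1$ remains open, as do the exact error for fixed $\gamma$ under two-sided noise and the error with a linear number of queries.

## Appendix A. Proofs

Each lower bound draws a task at random and bounds the average error. We may then fix the learner's randomness. If the random task violates (1) with probability at most $\beta$, the worst-case error over valid tasks is at least the average error minus $\beta$. We use the Chernoff bound
$$\Pr(\mathrm{Bin}(n,\alpha)<\gamma n)\le\exp\left(-\frac{n(\alpha-\gamma)^2}{2\alpha}\right)\qquad(\alpha>\gamma).\tag{2}$$
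Models not mentioned in a construction have ideal indicator zero, have no noise, and always predict label 1.

### A.1. Proof of Theorem 2

**Proof.** Take disjoint groups $G_1,\dots,G_L$ of $n$ models each. Models in $G_l$ always predict $l$. Generate the instances independently as follows. Draw $y_i$ uniformly. On $G_{y_i}$, draw $h^*_i$ from Bernoulli$(\sigma)^n$ conditioned on being nonzero, and use noise rate zero. On the other groups, set $h^*_{ik}=0$ and use noise rate $\sigma$. The uniform distribution on these $Ln$ models satisfies (1).

Let $\pi$ be the law Bernoulli$(\sigma)^{Ln}$ and let $p=1-(1-\sigma)^n$. For $a\in\{0,1\}^{Ln}$,
$$\Pr(y_i=l,\ h_i=a)=\frac{\pi(a)}{Lp}\,\mathbb I[a\text{ is nonzero on }G_l].$$
Hence
$$\mathbb E\max_l\Pr(y_i=l\mid h_i)=\frac{1-(1-\sigma)^{Ln}}{Lp}=1-E_L(sLn).$$

Given $h$, the pairs $(y_i,h_i^*)$ are independent. The event that a deterministic learner sees a particular query transcript constrains only the instances queried in it. Every other instance therefore keeps its posterior. Given $h$ and the transcript, the expected number of correct labels is at most $Q+\sum_i\max_l\Pr(y_i=l\mid h_i)$. Taking expectations proves the claim. ∎

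### A.2. Proof of Theorem 3

**Proof.** Take $m$ disjoint groups of $n$ models. Group $g$ always predicts a label $c_g$, and each label is used by $m/L$ groups. Draw $g^*$ uniformly and set every $y_i=c_{g^*}$. In group $g^*$, draw all ideal indicator values independently from Bernoulli$(\sigma)$ and use no noise. In the other groups, use ideal value zero and noise rate $\sigma$. By (2), the uniform distribution on group $g^*$ satisfies (1) except with probability at most $N\cdot N^{-2}=1/N$.

Whatever $g^*$ is, the observed indicators of all groups are independent Bernoulli$(\sigma)$ variables. So $(f,h)$ is independent of $g^*$. Run the learner on $(f,h)$ with every query answered by zero. This run is independent of $g^*$. Its average error is therefore $1-1/L$, and it queries group $g^*$ with probability at most $Q/m$. When it does not, it coincides with the real run. ∎

### A.3. Proof of Theorem 4

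**Proof.** In both parts the labels are independent and uniform. A model used in the construction predicts $y_i$ if $h^*_{ik}=1$. Otherwise it predicts an independent, uniformly random wrong label.

*(a)* Use $r=\lfloor1/\gamma\rfloor$ models and put $a=\sigma/(L-1+\sigma)$. Independently for each $i$, draw $h^*_i$ from Bernoulli$(a)^r$ conditioned on being nonzero. Flip zeros with probability $\sigma$ and never flip ones. The uniform distribution on the $r$ models satisfies (1).

Define the *view* of instance $i$ to be the vector in $([L]\cup\{\bot\})^r$ whose $k$th entry is $f_{ik}$ if $h_{ik}=1$, and $\bot$ otherwise. Without the conditioning, the entries would be independent given $y_i$. Each would equal $y_i$ with probability $a$, and any given wrong label with probability $(1-a)\sigma/(L-1)=a$. This product law $\pi$ does not depend on $y_i$. The conditioning event is exactly that $y_i$ occurs in the view. Therefore
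$$\Pr(y_i=l,\ \text{view}=u)=\frac{\pi(u)\,\mathbb I[l\text{ occurs in }u]}{L(1-(1-a)^r)} .$$
The other instances are independent of instance $i$. A claim-only learner is thus correct with probability at most
$$\frac{1-(1-La)^r}{L(1-(1-a)^r)}.$$
Since $ra\to\lambda'/L$, this tends to $1-E_L(\lambda')$.

*(b)* Fix $1<b<\lambda'$ and put
$$\alpha=b\gamma,\qquad t=\frac{\alpha-\sigma}{1-\sigma},\qquad\rho=\frac{(1-t)\sigma}{\alpha},\qquad\kappa=1-\frac{1-1/L}{\rho}.$$
Eventually $0<t<\alpha<1$. Also $\rho\to\lambda/b>1-1/L$, so $\kappa$ tends to a constant in $(0,1)$.

Declare each of the $K$ models *sound* independently with probability $\kappa$. A sound model has independent Bernoulli$(\alpha)$ ideal values and no noise. Any other model has independent Bernoulli$(t)$ ideal values, and its zeros are flipped with probability $\sigma$. With probability $1-o(1)$ there are at least $\kappa K/2$ sound models. By (2), the uniform distribution on them then violates (1) with probability at most $Ne^{-\Omega(\gamma K)}=o(1)$.

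Since $t+(1-t)\sigma=\alpha$, both kinds of model have independent Bernoulli$(\alpha)$ observed values. So $h$ is independent of the labels and of the set of sound models. Fix $i$ and condition on $h$ and $y_i$. Each model that claims $i$ is independently wrong with probability $(1-\kappa)\rho=1-1/L$. The predictions of these models on $i$ are therefore independent and uniform on $[L]$, whatever $y_i$ is. Every claim-only learner has average error exactly $1-1/L$. ∎

### A.4. Proof of Theorem 5

We use the following result.

**Fact** (Fu et al., 2026, Theorem 1.1, case $\delta\ge1$). *If $X_1,\dots,X_n$ are independent and nonnegative with $\mathbb EX_j\le1$, and $\delta\ge1$, then*
$$\Pr\Big(\sum_jX_j<\sum_j\mathbb EX_j+\delta\Big)\ge\Big(1-\frac1{n+\delta}\Big)^n .$$

Lemmas 7–10 concern a single instance, whose index we omit. They hold for any fixed weights $v_k\ge0$ with $\sum_kv_k\le1$. In Lemmas 7–9 the predictions are also fixed. Put $z_0=e^{-s/\tau_4}$, so that $z_0>1/e$.

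**Lemma 7.** $\Pr(Z<\tau_4)\ge z_0$.

**Proof.** Let $P_{jk}$, for $j\in[n]$ and $k\in[K]$, be independent Poisson variables of mean $s/n$. Since $1-e^{-s}=\sigma$, we may take $B_k=\mathbb I[\sum_jP_{jk}\ge1]$. The variables $X_j=(n/s)\sum_kv_kP_{jk}$ are independent with means at most 1, and $\sum_jX_j\ge(n/s)Z$.

For large $n$ we have $\delta=n(\tau_4/s-1)\ge1$. Also $\sum_j\mathbb EX_j+\delta\le n+\delta=n\tau_4/s$. The Fact gives $\Pr(Z<\tau_4)\ge(1-s/(n\tau_4))^n$. Let $n\to\infty$. ∎

The next lemma shows that adding the quantiles costs little, however many classes there are.

**Lemma 8.** *The product $z=\prod_l(1-p_l)$ satisfies $z\ge z_0-4\eta$.*

**Proof.** Let $A=\{Z<\tau_4\}$, $M=\sum_l\mathbb I[Z_l+q_l\ge\tau_4]$ and $\mu=\mathbb EM$. The $Z_l$ are independent, so $\Pr(M=0)=z$ and $\operatorname{Var}M\le\mu$.

If $A$ occurs and $Z_l+q_l\ge\tau_4$, then $Z-Z_l<q_l$. This last event is independent of $Z_l$, and it has probability at most $\eta$ by the definition of $q_l$. Summing over $l$ gives
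$$\mathbb E[M\,\mathbb I_A]\le\eta\mu .$$
By the Cauchy–Schwarz inequality,
$$\mathbb E[M\,\mathbb I_A]\ge\mu\Pr(A)-\sqrt{\operatorname{Var}M\cdot\operatorname{Var}\mathbb I_A}\ge\mu/e-\sqrt\mu/2 .$$
Hence $\sqrt\mu\le1/(2(1/e-1/10))<2$. Finally,
$$z=\Pr(M=0)\ge\Pr(A)-\mathbb E[M\,\mathbb I_A]\ge z_0-4\eta .\qquad∎$$

**Lemma 9.** *Fix a label $y$ and let $C'=\{y\}\cup\{l:Z_l+q_l\ge\tau_4\}$, with $J$ independent of $C'$. Then*
$$\Pr(\mathrm{scan}(C')\ne y)\le E_L(s/\tau_4)+11\eta .$$

**Proof.** If all $p_l=0$, then $C'=\{y\}$ almost surely. Otherwise, read indices modulo $L$. When $J=y-m$ with $m\in[L]$, the scan returns $y$ exactly when none of $y-1,\dots,y-m+1$ lies in $C'$. The success probability is therefore
$$\frac{\sum_{m=1}^Lp_{y-m}\prod_{j=1}^{m-1}(1-p_{y-j})}{\sum_lp_l}=\frac{1-z}{\sum_lp_l}\ge\frac{1-z}{L(1-z^{1/L})}=\frac1L\sum_{j=0}^{L-1}z^{j/L}.$$
The first equality is a telescoping sum. The inequality is the AM–GM inequality for the numbers $1-p_l$.

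We may assume $11\eta<1$. Lemma 8 and $4e<11$ give $z\ge(1-11\eta)z_0$. Thus $z^{j/L}\ge(1-11\eta)z_0^{j/L}$ for each $j$, and the success probability is at least $(1-11\eta)(1-E_L(s/\tau_4))$. ∎

We can now bound the error on one instance, averaging over both its indicators and its predictions.

**Lemma 10.** *For fixed $v$,*
$$\Pr(\hat y\ne y)\le E_L(s/\tau_4)+12\eta+\frac{2\epsilon}{\eta^2}+\frac{\Pr(S<\tau_2)}{\eta}.$$

**Proof.** Define the weight of false claims, and the claimed weight of reusable models that err, by
$$F_l=\sum_{k:h_k^*=0,\ f_k=l}v_kh_k,\qquad F=\sum_lF_l,\qquad W=\sum_{k:h_k^*=1,\ f_k\ne y}v_kh_k .$$
Then
$$S=S_y+(F-F_y)+W,\qquad S_l\le F_l+W\quad(l\ne y).\tag{3}$$
We have $\mathbb EF\le\sigma\le s<\gamma$. Since $S=\langle v,h\rangle$ and $f$ is independent of $h$, we also have $\mathbb E[W\mid h]\le\epsilon S$. Let $G=\{W\le\eta\gamma\}$. An error implies one of the following four events.

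*(i) $S>\gamma/\eta$ and the random vote errs.* By (3), this has probability at most
$$\mathbb E\left[\frac{F+W}{S}\,;\ S>\gamma/\eta\right]\le\eta+\epsilon .$$

*(ii) $S\le\gamma/\eta$ and $G$ fails.* Markov's inequality, applied given $h$, bounds the probability by $\epsilon/\eta^2$.

For the remaining two events, condition on $f$, which fixes all $q_l$ and $p_l$. Couple the variables, independently over $k$, so that $h_k\le B_k$ whenever $h_k^*=0$. Then $F_l\le Z_l$ for every $l$.

*(iii) $G$ holds and $y\notin C$.* This event depends only on those $h_k$ with $f_k=y$ or $h_k^*=1$. The event $\{F-F_y\le q_y\}$ depends only on the remaining $h_k$, so the two are independent. The second has probability at least $\Pr(Z-Z_y\le q_y)\ge\eta$. When both occur, (3) gives
$$S\le S_y+q_y+\eta\gamma<\tau_3+\eta\gamma=\tau_2 .$$
After averaging over $f$, event (iii) has probability at most $\Pr(S<\tau_2)/\eta$.

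*(iv) $G$ holds, $y\in C$ and $\mathrm{scan}(C)\ne y$.* On $G$, every $l\in C\setminus\{y\}$ satisfies
$$Z_l+q_l\ge S_l-W+q_l\ge\tau_3-\eta\gamma=\tau_4 .$$
Thus $y\in C\subseteq C'$. A label of $C$ that precedes $y$ in the scan also lies in $C'$, so $\mathrm{scan}(C')\ne y$ for the same $J$. Lemma 9 bounds the probability by $E_L(s/\tau_4)+11\eta$.

Adding the four bounds proves the lemma. ∎

It remains to show that the claimed weight is rarely small.

**Lemma 11.** *The number $U$ of instances on which Step 7 updates the weights satisfies*
$$\mathbb EU\le\frac{2\ln K}{\gamma\eta^2}+\frac{2\sigma_-N}{\eta}.$$

**Proof.** Take $w^*$ from (1) and put $d_i=\max\{0,\gamma-\langle w^*,h_i\rangle\}$. Let $m_i=\langle w^*,h_i^*\rangle\ge\gamma$ and $\Delta_i=\sum_kw_k^*h_{ik}^*(1-h_{ik})\le m_i$. Then
$$\langle w^*,h_i\rangle\ge m_i-\Delta_i\ge\gamma(1-\Delta_i/m_i).$$
So $d_i\le\gamma\Delta_i/m_i$ and $\mathbb Ed_i\le\gamma\sigma_-$.

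The relative entropy $\mathrm{KL}(w^*\|w_i)$ is nonnegative and starts at most at $\ln K$. An update decreases it by
$$\langle w^*,h_i\rangle\ln(1+\eta)-\ln(1+\eta\langle w_i,h_i\rangle)\ge\gamma\left(\eta-\frac{\eta^2}2\right)-\eta d_i-\eta\tau_1=\frac{\gamma\eta^2}2-\eta d_i .$$
Hence $U\gamma\eta^2/2\le\ln K+\eta\sum_id_i$. Take expectations. ∎

**Proof of Theorem 5.** The weights used on instance $i$ depend only on $h_1,\dots,h_{i-1}$. By Assumption 3 they are independent of $(f,h_i)$, so Lemma 10 applies conditionally on them.

Rounding loses total weight at most $\eta\gamma$. Thus $S<\tau_2$ implies $\langle w_i,h_i\rangle<\tau_1$, which triggers an update. Averaging Lemma 10 over the instances bounds the error by
$$E_L(s/\tau_4)+12\eta+\frac{2\epsilon}{\eta^2}+\frac{\mathbb EU}{\eta N}.$$
Since $s/\tau_4-s/\gamma=4\eta s/\tau_4\le4\eta$ and $E_L$ is $\frac12$-Lipschitz, we have $E_L(s/\tau_4)\le E_L(s/\gamma)+2\eta$. Lemma 11 now gives the stated bound.

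The variables $Z_l$ and $Z-Z_l$ take values on a grid of at most $K/(\eta\gamma)+1$ points. Each of their laws is obtained by at most $K$ convolutions with a two-point law, which gives the running time. ∎

### A.5. Proofs of Theorem 1 and Corollary 6

**Proof of Theorem 1.** Note that $s/\gamma\to\lambda$.

For (a), Theorem 2 with $n=\lfloor1/(L\gamma)\rfloor$ gives $R\ge E_L(\lambda)-o(1)$. For the upper bound, take
$$\eta=(\epsilon+\sigma)^{1/3}+\left(\frac{\ln K}{\gamma N}\right)^{1/4}\to0 .$$
Since $\lambda<1$, Theorem 5 eventually applies, and it gives $R\le E_L(s/\gamma)+18\eta$.

For (b), the group size in Theorem 3 is $n=O(\ln N/\gamma)$. Taking $m=L\lfloor K/(Ln)\rfloor$ gives $(Q+1)/m\to0$, so $R\ge1-1/L-o(1)$. Uniform guessing has error $1-1/L$. ∎

**Proof of Corollary 6.** The displayed limit equals $E_L(s/\gamma)$, and the condition on $\sigma$ says that $s<\gamma$. The tasks in the proof of Theorem 2 have $\epsilon=\sigma_-=0$, so taking $n=1/(L\gamma)$ gives the lower bound. Theorem 5 with $\eta=N^{-1/4}$ gives the upper bound. ∎
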